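\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[text={5.9in,8.7in},centering]{geometry}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\ii}[1]{\operatorname{\mathsf{I}}\{#1\}}
\newcommand{\are}{\mathsf{ARE}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp bounds on the relative efficiency of the Kendall and Spearman statistics under quadrant dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
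\maketitle

\begin{abstract}
Pitman's asymptotic relative efficiency (ARE) of the Kendall and Spearman tests of independence is shown to lie between $1/4$ and $4$ in every model of positive quadrant dependence. No smoothness, nondegeneracy or contiguity is assumed, and every value in $[1/4,4]$ occurs. Thus either test, given four times as many observations, is asymptotically at least as powerful as the other, uniformly over all such alternatives, and the factor $4$ is the best possible in both directions. The upper bound comes from a new sharp inequality, $3\tau\le4\rho$, between the Kendall and Spearman coefficients of a positively quadrant dependent pair. It is proved by expressing $4\rho-3\tau$ through the kinetic energy of a system of sticky particles. As a consequence, no nondegenerate rank $U$-statistic can be infinitely more efficient than Spearman's statistic under quadrant dependence. Under tail monotonicity in both variables, the ARE is always $1$.
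\end{abstract}

\tableofcontents

\section{Introduction}\label{intro}

To test independence against positive dependence by means of ranks, one usually chooses between Kendall's statistic $T$ and Spearman's statistic $S$. How much can be lost by making the wrong choice?

For the Wilcoxon and Student tests, the classical answer to a question of this kind is the bound $108/125$ of Hodges and Lehmann \cite{HL}, which holds for all shift alternatives. See \cite{HSV} for later bounds of this type. For $T$ and $S$ the question may at first seem empty. Under independence the two standardized statistics are asymptotically equivalent, and their Pitman asymptotic relative efficiency $\are_{T,S}$ is $1$ in the normal model, in Farlie's models \cite{Far}, and under general smoothness conditions \cite{FN,Pin}.

However, Pinelis \cite{Pin} found a necessary and sufficient condition for $\are_{T,S}=1$ and showed that it can fail. In his four mixtures of independence and complete dependence, the values of $\are_{T,S}$ are $1$, $1$, $9/4$ and $\infty$. Kendall's test is at least as efficient as Spearman's in all four. The model giving $\infty$ has positive dependence in some parts of the plane and negative dependence in others. So these examples leave open what can happen against the alternatives for which the one-sided tests are intended.

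The standard description of those alternatives is Lehmann's \cite{Leh} \emph{positive quadrant dependence} (PQD):
\begin{equation*}
\P(X\le x,Y\le y)\ge\P(X\le x)\P(Y\le y)\quad\text{for all real }x,y.
\end{equation*}
It is implied by association, by tail monotonicity, by regression dependence and by total positivity. It will be shown here that in every PQD model
\begin{equation}\label{eq:intro}
\tfrac14\le\are_{T,S}\le4,
\end{equation}
and that each value in this interval is attained. In particular, Spearman's test can be the more efficient of the two, and by exactly the same factor as Kendall's.

The efficiency is the limit of $\frac94(\tau/\rho)^2$ at independence, where $\tau$ and $\rho$ are the population coefficients of Kendall and Spearman. Inequalities between these coefficients go back to Daniels \cite{Dan} and Durbin and Stuart \cite{DS}, and the set of all pairs $(\tau,\rho)$ was determined by Schreyer, Paulin and Trutschnig \cite{SPT}. The origin is an interior point of that set, so these results do not restrict the ratio $\tau/\rho$ near independence. Under PQD, the inequality $\rho\le3\tau$ is classical and easy \cite[Section~5.2.1]{Nel}. It gives the lower bound in \eqref{eq:intro}, and what we add there is the sharpness.

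In the other direction, the closest earlier result is that of Cap\'era\`a and Genest \cite{CG}; see also \cite{FN}. They proved that $\tau\le\rho$ if $Y$ is both left-tail decreasing and right-tail increasing in $X$. Under regression dependence, Rockel \cite{Roc} has recently added Chatterjee's coefficient at the lower end of this inequality. Under PQD alone, we know of no earlier bound $\tau\le K\rho$ with any finite $K$. We prove that
\begin{equation*}
\tau\le\tfrac43\,\rho
\end{equation*}
and that $4/3$ is the best constant.

The paper has the following plan.

Section~\ref{setting} fixes the notation and recalls the version of the $\are$ developed in \cite{Pin}, which does not require differentiability in the parameter.

Section~\ref{main} contains the main results, Theorems~\ref{th:ineq} and~\ref{th:are}, and a uniform comparison of the two power functions.

In Section~\ref{other}, the upper bound is extended to all rank $U$-statistics and, with an additional term, to all copulas. A shape condition that forces $\are_{T,S}=1$ is also given there.

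The models showing sharpness are described in Section~\ref{models}.

Section~\ref{proofs} contains the proofs.

\section{The asymptotic relative efficiency in quadrant dependent models}\label{setting}

Let $T_n$ and $S_n$ be the Kendall and Spearman correlation statistics of $n$ independent copies of a pair $(X,Y)$ with continuous marginal distribution functions. Their distributions depend only on the copula $C$ of $(X,Y)$. We identify a copula with its probability measure on $[0,1]^2$. Let
\begin{equation*}
\Pi(u,v):=uv,\qquad a:=a_C:=C-\Pi,\qquad \PP:=\{C\colon a_C\ge0\}.
\end{equation*}
Thus $\PP$ is the set of PQD copulas. It is compact under uniform convergence, which for copulas is the same as weak convergence. Following \cite{Pin}, we call $a$ the association function. Put
\begin{equation}\label{eq:LQ}
L(C):=\int a\dd\Pi,\qquad Q(C):=\int a\dd C-\int a\dd\Pi.
\end{equation}
The coefficients $\rho(C)=12\int C\dd\Pi-3$ and $\tau(C)=4\int C\dd C-1$ are continuous in $C$. Since $\int\Pi\dd C=\int C\dd\Pi$, we have
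\begin{equation}\label{eq:rho,tau}
\rho=12L,\qquad\tau=8L+4Q.
\end{equation}
The formula $\tau=1-4\int\partial_uC\,\partial_vC\dd\Pi$ holds for every copula \cite[Section~5.1.1]{Nel}. Substituting $C=\Pi+a$ and integrating by parts turns it into
\begin{equation}\label{eq:Q}
Q=-\int\partial_ua\,\partial_va\dd\Pi.
\end{equation}

We shall use the following facts from \cite[Proposition~3.1 and the proof of Theorem~3.2]{Pin}. There are functionals $\sigma_T$ and $\sigma_S$, with $\sigma_T(\Pi)=2/3$ and $\sigma_S(\Pi)=1$, such that
\begin{equation}\label{eq:CLT}
\P_C\Big(\frac{T_n-\tau(C)}{\sigma_T(C)/\sqrt n}\le z\Big)\to\Phi(z),\qquad
\P_C\Big(\frac{S_n-\rho(C)}{\sigma_S(C)/\sqrt n}\le z\Big)\to\Phi(z).
\end{equation}
Here $\Phi$ is the standard normal distribution function. The convergence is uniform in $z$ and over any set of copulas on which $\sigma_T$ and $\sigma_S$ are bounded away from $0$. Each of $\sigma_T^2(C)$ and $\sigma_S^2(C)$ is given in \cite{Pin} as the variance under $C$ of a continuous function that depends continuously on $C$ in the uniform norm. Hence $\sigma_T$ and $\sigma_S$ are continuous in $C$.

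By a \emph{PQD model} we mean a family $(C_\theta)_{0\le\theta\le\theta_1}$ in $\PP$, continuous in $\theta$ in the uniform norm, such that $C_\theta=\Pi$ if and only if $\theta=0$. In such a model $\rho(C_\theta)>0$ for $\theta>0$. The same is true of $\tau=4L+4\int a\dd C$. So the conditions in \cite[Section~2]{Pin} for the right-side $\are$ at $\theta=0$ are met automatically.

As shown there, the ratio of the sample sizes that $S$ and $T$ need, for a given asymptotic level and power against $C_\theta$, is asymptotic as $\theta\downarrow0$ to $r(C_\theta)$, where
\begin{equation}\label{eq:r}
r:=\frac94\,\frac{\tau^2}{\rho^2}=\Big(1+\frac Q{2L}\Big)^2.
\end{equation}
Accordingly, let
\begin{equation*}
\underline{\are}_{T,S}:=\liminf_{\theta\downarrow0}r(C_\theta),\qquad
\overline{\are}_{T,S}:=\limsup_{\theta\downarrow0}r(C_\theta),
\end{equation*}
and write $\are_{T,S}$ for the common value when the two agree. Values greater than $1$ favor Kendall's test.

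Replacing $Y$ by $-Y$ changes the signs of both statistics. So the results below have obvious counterparts for negative quadrant dependence, and for two-sided models in which the dependence has the sign of $\theta$.

\section{Sharp bounds for Kendall's and Spearman's statistics}\label{main}

\begin{theorem}\label{th:ineq}
For every $C\in\PP$,
\begin{equation}\label{eq:ineq}
\tfrac13\,\rho(C)\le\tau(C)\le\tfrac43\,\rho(C);\qquad\text{equivalently,}\quad -L(C)\le Q(C)\le2L(C).
\end{equation}
Neither constant can be improved, even for copulas that have positive infinitely smooth densities and are arbitrarily close to $\Pi$ in the uniform norm.
\end{theorem}

The question asked in the introduction is answered by the next theorem.

\begin{theorem}\label{th:are}
\leavevmode
\begin{enumerate}[(I)]
\item In every PQD model,
\begin{equation*}
\tfrac14\le\underline{\are}_{T,S}\le\overline{\are}_{T,S}\le4.
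\end{equation*}
\item Each number in $[\frac14,4]$ is the value of $\are_{T,S}$ in some PQD model. The model can be chosen so that every $C_\theta$ has a density and $C_\theta(u,v)$ is nondecreasing in $\theta$ for all $u,v$.
\end{enumerate}
\end{theorem}

The comparison can also be made without choosing a model. Fix $\alpha\in(0,1)$, let $z_\alpha:=\Phi^{-1}(1-\alpha)$, and consider the power functions
\begin{equation*}
\pi_T(n,C):=\P_C\big(\tfrac32\sqrt n\,T_n>z_\alpha\big),\qquad
\pi_S(n,C):=\P_C\big(\sqrt n\,S_n>z_\alpha\big)
\end{equation*}
of the two tests of asymptotic level $\alpha$.

\begin{corollary}\label{cor:power}
Let $\lambda>0$. Each of the relations
\begin{align*}
\liminf_{n\to\infty}\,\inf_{C\in\PP}\big[\pi_S(\lfloor\lambda n\rfloor,C)-\pi_T(n,C)\big]&\ge0,\\
\liminf_{n\to\infty}\,\inf_{C\in\PP}\big[\pi_T(\lfloor\lambda n\rfloor,C)-\pi_S(n,C)\big]&\ge0
\end{align*}
holds if and only if $\lambda\ge4$.
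\end{corollary}

\begin{remark}\label{rem:sticky}
The upper bound in \eqref{eq:ineq} can be written as
\begin{equation}\label{eq:3}
\int a\dd C\le3\int a\dd\Pi.
\end{equation}
The criterion of \cite[Theorem~3.2]{Pin} for $\are_{T,S}=1$ is that the ratio of these two integrals tends to $1$. To bound the ratio, one must rule out that $C$ is concentrated on very narrow peaks of its own association function.

We do this as follows. For a fixed $v$, spread a unit mass uniformly over $[0,1]$ and give the particle at $u$ the velocity $\partial_ua(u,v)$. Let the particles move freely and stick together on contact, with conservation of momentum. Because $a\ge0$, all the motion dies out. Let $\Lambda(u,v)$ be the integral over time of the squared velocity of the particle that starts at $u$. Then
\begin{equation}\label{eq:identity}
4\rho-3\tau=24\int\Lambda\dd C.
\end{equation}
We shall prove \eqref{eq:identity} for finitely many particles and checkerboard copulas, which is all that is needed. Sticky particles and their description by convex hulls are well known; see \cite{BG,ERS}. The same merging rule underlies the pooling algorithm of isotonic regression \cite{ABERS}. Everything we use about them is proved in Section~\ref{proofs}.
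\end{remark}

\begin{remark}
Suppose that only a fixed fraction $\gamma\in(0,1]$ of the population is dependent, so that $C_\theta=(1-\gamma)\Pi+\gamma D_\theta$ for a PQD model $(D_\theta)$. Passing from $D_\theta$ to $C_\theta$ multiplies $Q/L$ by $\gamma$. So the exact range of $\are_{T,S}$ over such models is $[(1-\gamma/2)^2,(1+\gamma)^2]$.
\end{remark}

\section{Other statistics and other conditions of dependence}\label{other}

Call $h$ a \emph{rank kernel} of degree $m$ if it is a function of $m$ points in the plane that depends only on the ranks of their first coordinates and the ranks of their second coordinates. Write $\E_Ch$ for its expectation at $m$ independent points with distribution $C$. Under PQD, Spearman's coefficient controls all such expectations linearly.

\begin{corollary}\label{cor:kernel}
If $h$ is a rank kernel of degree $m\ge2$ with $|h|\le1$, then
\begin{equation*}
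|\E_Ch-\E_\Pi h|\le\tfrac13\,m^2(m-1)\,\rho(C)\quad\text{for all }C\in\PP.
\end{equation*}
\end{corollary}

Suppose that the $U$-statistic with kernel $h$ has asymptotic variance $\sigma_h^2/n$ under independence, with $\sigma_h>0$. Its Pitman efficiency relative to $S$ is the limit of
\begin{equation*}
\frac{(\E_{C_\theta}h-\E_\Pi h)^2}{\sigma_h^2\,\rho(C_\theta)^2}.
\end{equation*}
By Corollary~\ref{cor:kernel}, this is at most $m^4(m-1)^2/(9\sigma_h^2)$ in every PQD model. For Kendall's kernel the bound equals $4$.

Next, let us drop the PQD condition.

\begin{corollary}\label{cor:all}
For every copula $C$,
\begin{equation*}
3\tau(C)\le4\rho(C)+24\int_0^1\max_{0\le u\le1}\big(uv-C(u,v)\big)\dd v.
\end{equation*}
\end{corollary}

So, when $\rho>0$, the ratio $\tau/\rho$ can tend to $+\infty$ only if the negative dependence, as measured by the last integral, is of a larger order than $\rho$. This is what happens in the model with $\are_{T,S}=\infty$ in \cite[Section~5.2]{Pin}.

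Finally, let us strengthen the PQD condition. Recall \cite[Section~5.2.2]{Nel} that $Y$ is left-tail decreasing and right-tail increasing in $X$ if and only if, for every $v$,
\begin{equation}\label{eq:tail}
\frac{a(u,v)}u\ \text{ is nonincreasing and }\ \frac{a(u,v)}{1-u}\ \text{ is nondecreasing in }u\in(0,1).
\end{equation}
Say that $C$ is \emph{tail monotone} if this holds, and also holds with the roles of the two variables interchanged. This is so when each of $X$ and $Y$ is stochastically increasing in the other, and in particular when $C$ has a totally positive density of order $2$.

\begin{proposition}\label{prop:tail}
If $C\ne\Pi$ is tail monotone, then
\begin{equation*}
|3\tau-2\rho|\le\frac{16}3\,\rho^2\ln^2\frac{3e}{2\rho}.
\end{equation*}
Hence $\are_{T,S}=1$ in every PQD model consisting of tail monotone copulas.
\end{proposition}

Unlike the sufficient conditions in \cite{FN,Pin}, this one asks nothing of the dependence on $\theta$ beyond continuity.

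\section{\texorpdfstring{$\are_{T,S}$}{ARE} for specific models of dependence}\label{models}

\subsection{Smooth models with diagonal stripes}

Let $\varepsilon\in\{1,-1\}$. Let $\phi\ge0$ be an infinitely smooth function of period $1$ with $\max(\varepsilon\phi'')<1$. Let $\chi\colon[0,1]\to[0,1]$ be infinitely smooth, with $\chi(0)=\chi(1)=0$. Assume that neither function is identically zero. Put $C_0:=\Pi$ and, for $\theta>0$,
\begin{equation}\label{eq:stripes}
C_\theta(u,v):=uv+\theta^2\chi(u)\chi(v)\,\phi\Big(\frac{u-\varepsilon v}\theta\Big).
\end{equation}

\begin{proposition}\label{prop:stripes}
For small enough $\theta$, formula \eqref{eq:stripes} defines a PQD model. Its densities are infinitely smooth and are bounded away from $0$ and $\infty$ uniformly in $\theta$. Moreover,
\begin{equation}\label{eq:kappa}
\frac{Q(C_\theta)}{L(C_\theta)}\underset{\theta\downarrow0}\longrightarrow
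\kappa:=\varepsilon\,\frac{\big(\int_0^1\chi^2\big)^2\int_0^1(\phi')^2}{\big(\int_0^1\chi\big)^2\int_0^1\phi},
\end{equation}
so that $\are_{T,S}=(1+\kappa/2)^2$. Every $\kappa\in(-1,2)$ is obtained for some $\varepsilon$, $\phi$ and $\chi$.
\end{proposition}

Thus stripes parallel to the main diagonal favor Kendall's test, and stripes parallel to the other diagonal favor Spearman's. As $\kappa$ approaches $2$, the mass gathers on the crests of $a$, whose height is three times the mean of $a$. As $\kappa$ approaches $-1$, it gathers where $a$ nearly vanishes.

\subsection{Ordered models}

The endpoints, and monotonicity in $\theta$, are obtained by using many small copies of these copulas.

Fix $\kappa\in[-1,2]$. By Proposition~\ref{prop:stripes}, there are absolutely continuous $D_j\in\PP\setminus\{\Pi\}$ such that $\kappa_j:=Q(D_j)/L(D_j)\to\kappa$. By repeating each term of the sequence often enough, we may assume that $L(D_j)\ge L(D_1)/j$. Then the numbers
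\begin{equation*}
\ell_j:=c\,\big(j^9L(D_j)\big)^{-1/4}
\end{equation*}
are $O(j^{-2})$, and we choose $c>0$ so that $\sum_j\ell_j=1$. Let $x_j:=\sum_{i<j}\ell_i$, and define
\begin{equation*}
b_j(u,v):=\ell_j^2\,a_{D_j}\Big(\frac{u-x_j}{\ell_j},\frac{v-x_j}{\ell_j}\Big)
\quad\text{on }[x_j,x_{j+1}]^2,
\end{equation*}
with $b_j:=0$ elsewhere. Put $C_0:=\Pi$ and, for $0<\theta\le1$,
\begin{equation}\label{eq:ordered}
C_\theta:=\Pi+\sum_{j=1}^\infty\omega_j(\theta)\,b_j,\qquad
\omega_j(\theta):=\min\big(1,\max(0,j+1-1/\theta)\big).
\end{equation}

\begin{proposition}\label{prop:ordered}
Formula \eqref{eq:ordered} defines a PQD model of absolutely continuous copulas, nondecreasing in $\theta$, in which $\are_{T,S}=(1+\kappa/2)^2$.
\end{proposition}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{th:ineq}]
The two forms of \eqref{eq:ineq} are equivalent by \eqref{eq:rho,tau}. The lower bound is the inequality $Q+L=\int a\dd C\ge0$. The sharpness of both bounds follows from Proposition~\ref{prop:stripes}, which is proved independently below. It remains to show that $Q\le2L$. We begin with a construction in one variable.

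Fix an integer $k\ge2$ and the grid $K_0:=\{0,1/k,\dots,1\}$. Let $\HH$ be the space of continuous functions on $[0,1]$ that vanish at $0$ and $1$ and are affine between consecutive grid points. Let $\HH_+$ consist of those that are strictly positive on $(0,1)$. If $\{0,1\}\subseteq K\subseteq K_0$, write $f_K$ for the piecewise affine interpolant of a function $f$ at the points of $K$.

Take $f\in\HH_+$. With any grid points $x<y<z$ we associate the lengths
\begin{equation*}
\xi:=y-x,\qquad\eta:=z-y,\qquad w:=\xi+\eta,
\end{equation*}
the slopes
\begin{equation*}
p:=\frac{f(y)-f(x)}\xi,\qquad q:=\frac{f(z)-f(y)}\eta,\qquad s:=\frac{f(z)-f(x)}w=\frac{\xi p+\eta q}w,
\end{equation*}
and the numbers
\begin{equation*}
d:=p-q,\qquad R(x,y,z):=2d/w.
\end{equation*}
Note that
\begin{equation}\label{eq:pq}
p=s+\eta d/w,\qquad q=s-\xi d/w.
\end{equation}
For $t\ge0$, let $F^t(u):=u^2/2+tf(u)$. The slope of the chord of $F^t$ over $[y,z]$ minus the slope of its chord over $[x,y]$ equals
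\begin{equation}\label{eq:slopes}
\tfrac w2\,\big(1-tR(x,y,z)\big).
\end{equation}

Now delete the interior grid points one at a time. At step $j=1,\dots,k-1$, choose among the triples of consecutive points of $K_{j-1}$ the one with the largest value of $R$, taking the leftmost in case of a tie. Call this value $R_j$, and remove the middle point of the triple to obtain $K_j$. At the end, $K_{k-1}=\{0,1\}$ and $f_{K_{k-1}}=0$.

For $j\le k-1$, the function $f_{K_{j-1}}$ is positive on $(0,1)$ and vanishes at the endpoints, so it is not convex. Hence $R_j>0$. Let
\begin{equation*}
t_0:=0,\qquad t_j:=1/R_j\quad(1\le j\le k-1),\qquad t_k:=\infty.
\end{equation*}
By \eqref{eq:slopes}, $(F^t)_{K_{j-1}}$ is convex if and only if $t\le t_j$. Interpolating a convex function at fewer points preserves convexity. Therefore $t_1\le\dots\le t_{k-1}$. Define
\begin{gather*}
V_t:=(f_{K_j})'\quad\text{for }t_j\le t<t_{j+1},\\
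\Lambda_f(u):=\int_0^\infty V_t(u)^2\dd t,\qquad
\Psi(f):=\int_0^\infty\!\!\int_0^1V_t(u)^3\dd u\dd t.
\end{gather*}
These integrals are finite, since $V_t=0$ for $t\ge t_{k-1}$. In the language of Remark~\ref{rem:sticky}, there is one particle for each grid interval, the $t_j$ are the collision times, and $V_t$ gives the velocities at time $t$.

\begin{lemma}\label{lem}
\leavevmode
\begin{enumerate}[(i)]
\item For $f\in\HH_+$ we have $\int_0^1\Lambda_f=\int_0^1f$ and $|\Psi(f)|\le\|f'\|_\infty\int_0^1f$.
\item The function $\Psi$ is continuous on $\HH_+$.
\item Let $f_0,g\in\HH$, and suppose that $f=f_0+vg$ is in $\HH_+$ for all $v$ in an open interval. Then, for all but finitely many $v$ in this interval,
\begin{equation}\label{eq:gradient}
\frac{\mathrm d}{\mathrm dv}\Psi(f)=\int_0^1(f+2\Lambda_f)\,g'\dd u.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
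We shall repeatedly use summation by parts in the following form. If $A(t)=A_j$ for $t_j\le t<t_{j+1}$, and $A_{k-1}=0$, then
\begin{equation}\label{eq:abel}
\int_0^\infty A(t)\dd t=\sum_{j=1}^{k-1}t_j\,(A_{j-1}-A_j).
\end{equation}
We call $A_{j-1}-A_j$ the \emph{drop} at step $j$; it may be of either sign. When step $j$ is being considered, the symbols $x,y,z,\xi,\eta,w,p,q,s,d$ refer to the triple chosen at that step. In particular, $d>0$ and
\begin{equation}\label{eq:t_j}
t_j=\frac w{2d}.
\end{equation}

(i) By \eqref{eq:pq}, the drop of $\int_0^1V_t^2\dd u$ at step $j$ is
\begin{equation*}
\xi p^2+\eta q^2-ws^2=\xi\eta d^2/w.
\end{equation*}
Its product with $t_j$ is $\xi\eta d/2$. On the other hand, the graph of $f_{K_{j-1}}-f_{K_j}$ is a triangle with base $w$ and height $\xi(p-s)=\xi\eta d/w$. Its area is also $\xi\eta d/2$. Summing over $j$ and using \eqref{eq:abel}, we get $\int_0^1\Lambda_f=\int_0^1f$. The bound on $\Psi$ follows, because $|V_t|\le\|f'\|_\infty$.

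(ii) Let $t>0$ be such that $tR(x,y,z)\ne1$ for all grid triples. This excludes only finitely many $t$. Let $j$ be given by $t_j\le t<t_{j+1}$. We claim that an interior grid point $y$ is in $K_j$ if and only if
\begin{equation}\label{eq:vertex}
tR(x,y,z)<1\quad\text{for all grid points $x<y$ and $z>y$.}
\end{equation}
If $y\notin K_j$, then $y$ was removed at a step $i\le j$. Since $tR_i\ge1$, condition \eqref{eq:vertex} fails.

For the converse, note that by \eqref{eq:slopes} none of the first $j$ deletions raises the interpolant of $F^t$. So $(F^t)_{K_j}\le F^t$ on $K_0$, with equality on $K_j$. Also, $(F^t)_{K_j}$ is convex. Hence, for $y\in K_j$, the point $(y,F^t(y))$ lies on or below the chord of $F^t$ over any $[x,z]$ as in \eqref{eq:vertex}. By \eqref{eq:slopes} and the choice of $t$, this gives \eqref{eq:vertex}.

The finitely many numbers $R(x,y,z)$ are continuous in $f$. So the claim shows that, for our fixed $t$, the set of points used to define $V_t$ does not change under small perturbations of $f$. Thus, if $f_n\to f$ in $\HH_+$, the corresponding integrals $\int_0^1V_t^3\dd u$ converge for all but finitely many $t$. They are uniformly bounded. They also vanish outside a common bounded interval of values of $t$, since the last triple has the form $(0,y,1)$ and
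\begin{equation*}
R(0,y,1)=\frac{2f(y)}{y(1-y)}\ge8f(y)>0.
\end{equation*}
By dominated convergence, $\Psi(f_n)\to\Psi(f)$.

(iii) Each $R(x,y,z)$ is an affine function of $v$. Two affine functions either coincide or agree at no more than one point. So, after finitely many values of $v$ are removed, the sequence $K_1,\dots,K_{k-1}$ is constant on each remaining open interval. We work on such an interval and denote derivatives in $v$ by dots. Then
\begin{equation}\label{eq:dots}
\xi\dot p=g(y)-g(x),\qquad\eta\dot q=g(z)-g(y),\qquad w\dot s=g(z)-g(x).
\end{equation}
By \eqref{eq:pq}, the drop of $\int_0^1V_t^3\dd u$ at step $j$ is
\begin{equation}\label{eq:J}
J_j:=\xi p^3+\eta q^3-ws^3=\frac{\xi\eta}w\,\big(3sd^2+\beta d^3\big),\qquad\text{where }\beta:=\frac{\eta-\xi}w.
\end{equation}
By \eqref{eq:dots}, the drop of $\int_0^1V_t^2g'\dd u$ at the same step is
\begin{equation*}
\xi p^2\dot p+\eta q^2\dot q-ws^2\dot s=\tfrac13\dot J_j.
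\end{equation*}
Now \eqref{eq:abel} gives $\Psi(f)=\sum_jt_jJ_j$ and $\int_0^1\Lambda_fg'=\frac13\sum_jt_j\dot J_j$. Therefore
\begin{equation}\label{eq:diff}
\frac{\mathrm d}{\mathrm dv}\Psi(f)-2\int_0^1\Lambda_fg'\dd u=\sum_{j=1}^{k-1}\big(\dot t_jJ_j+\tfrac13t_j\dot J_j\big).
\end{equation}
By \eqref{eq:t_j}, $\dot t_j=-t_j\dot d/d$. Using the second expression in \eqref{eq:J}, we find that
\begin{align}
\dot t_jJ_j+\tfrac13t_j\dot J_j
&=\frac{\xi\eta}{2d}\Big(-3sd\dot d-\beta d^2\dot d+d^2\dot s+2sd\dot d+\beta d^2\dot d\Big)\notag\\
&=\frac{\xi\eta}2\,(d\dot s-s\dot d)=\frac{\xi\eta}2\,(p\dot q-q\dot p).\label{eq:area}
\end{align}

On the other hand, let $B_j:=\int_0^1f_{K_j}\,(g_{K_j})'\dd u$. By \eqref{eq:dots},
\begin{align*}
B_{j-1}-B_j&=\frac{f(x)+f(y)}2\,\xi\dot p+\frac{f(y)+f(z)}2\,\eta\dot q-\frac{f(x)+f(z)}2\,(\xi\dot p+\eta\dot q)\\
&=\frac{\xi\eta}2\,(p\dot q-q\dot p).
\end{align*}
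This agrees with \eqref{eq:area}. So the sum in \eqref{eq:diff} telescopes to $B_0-B_{k-1}=\int_0^1fg'$, which proves \eqref{eq:gradient}.
\end{proof}

Let us return to the inequality $Q(C)\le2L(C)$. Both sides are continuous in $C$, by \eqref{eq:rho,tau}. Replacing $C$ by $(1-\delta)C+\delta\min(u,v)$ with a small $\delta>0$, we may assume that $a>0$ on $(0,1)^2$.

Next, replace $C$ by its bilinear interpolant on $K_0\times K_0$. This is a copula, the checkerboard approximation to $C$, and it converges to $C$ uniformly as $k\to\infty$. Since $\Pi$ is bilinear, its association function is the bilinear interpolant of $a$, which is still positive on $(0,1)^2$.

So we may assume that $a(\cdot,v)\in\HH_+$ for $0<v<1$, that $a(\cdot,v)$ is affine in $v$ between consecutive grid points, and that $C$ has the piecewise constant density $1+\partial_u\partial_va\ge0$. Put
\begin{equation*}
\Lambda(u,v):=\Lambda_{a(\cdot,v)}(u),\qquad\psi(v):=\Psi\big(a(\cdot,v)\big).
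\end{equation*}
The function $\Lambda$ is nonnegative, and $\int\Lambda\dd\Pi=L$ by Lemma~\ref{lem}(i). By parts (i) and (ii) of the lemma, $\psi$ is continuous on $(0,1)$ and tends to $0$ at both endpoints. By part (iii), outside a finite set it has the integrable derivative
\begin{equation*}
\psi'(v)=\int_0^1(a+2\Lambda)\,\partial_u\partial_va\dd u.
\end{equation*}
Integrating in $v$, we obtain
\begin{equation*}
0=\int(a+2\Lambda)\dd(C-\Pi)=Q+2\int\Lambda\dd C-2L.
\end{equation*}
Hence $2L-Q=2\int\Lambda\dd C\ge0$. Since $4\rho-3\tau=12(2L-Q)$, this is also the identity \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:are}]
Part (I) follows from \eqref{eq:r} and \eqref{eq:ineq}. Part (II) follows from Proposition~\ref{prop:ordered}, because $\kappa\mapsto(1+\kappa/2)^2$ maps $[-1,2]$ onto $[\frac14,4]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
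We first show that, uniformly in $C\in\PP$,
\begin{equation}\label{eq:power}
\pi_T(n,C)-\Phi\big(\tfrac32\sqrt n\,\tau(C)-z_\alpha\big)\to0,\qquad
\pi_S(n,C)-\Phi\big(\sqrt n\,\rho(C)-z_\alpha\big)\to0.
\end{equation}
By compactness, it is enough to check this along a subsequence of sample sizes $n$, for copulas $C_n\in\PP$ converging to some $C_\infty\in\PP$.

If $C_\infty=\Pi$, then $\sigma_T(C_n)\to2/3$ and $\sigma_S(C_n)\to1$, and \eqref{eq:power} follows from \eqref{eq:CLT}. If $C_\infty\ne\Pi$, then $\tau(C_n)$ and $\rho(C_n)$ have positive limits. Up to a uniform error $O(1/n)$, the statistics $T_n$ and $S_n$ are $U$-statistics with bounded kernels and means $\tau(C_n)$ and $\rho(C_n)$. Their variances are $O(1/n)$ \cite{Hoe}. So all four terms in \eqref{eq:power} tend to $1$.

If $\lambda\ge4$, then $\lfloor\lambda n\rfloor\ge4n$. Both relations of the corollary now follow from \eqref{eq:power}, since $2\rho\ge\frac32\tau$ and $3\tau\ge\rho$ on $\PP$.

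Let $\lambda<4$. In any PQD model one can choose $\theta_n\downarrow0$ so that $\sqrt n\,\rho(C_{\theta_n})=1$ for large $n$. In a model with $\are_{T,S}=4$, the first difference of powers at $C_{\theta_n}$ tends to
\begin{equation*}
\Phi(\sqrt\lambda-z_\alpha)-\Phi(2-z_\alpha)<0.
\end{equation*}
In a model with $\are_{T,S}=1/4$, the second difference tends to
\begin{equation*}
\Phi(\sqrt\lambda/2-z_\alpha)-\Phi(1-z_\alpha)<0.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Change the distributions of the $m$ independent arguments of $h$ from $\Pi$ to $C$, one at a time. At the $i$th change, condition on the other points $(U_j,W_j)$, $j\ne i$. Of these, $i-1$ have distribution $C$ and $m-i$ have distribution $\Pi$.

As a function of its $i$th argument $(u,v)$, the kernel is constant on each open cell cut out by the lines $u=U_j$ and $v=W_l$. So, off these lines,
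\begin{equation*}
h=h_1(u)+h_2(v)+\sum_{j,l\ne i}c_{jl}\,\ii{u\le U_j,\ v\le W_l},
\end{equation*}
where $h_1$ and $h_2$ are step functions and $c_{jl}$ is the alternating sum of the values of $h$ on the four cells meeting at $(U_j,W_l)$. Thus $|c_{jl}|\le4$. Since $C$ and $\Pi$ have the same continuous marginals, integration in the $i$th argument gives
\begin{equation*}
\Big|\int h\dd(C-\Pi)\Big|\le4\sum_{j,l\ne i}a(U_j,W_l).
\end{equation*}
If $j\ne l$, then $(U_j,W_l)$ has distribution $\Pi$, and the corresponding term has expectation $L$. If $j=l$, the expectation is $L$ for $m-i$ of the terms and, by \eqref{eq:3}, at most $3L$ for the other $i-1$. Hence
\begin{equation*}
|\E_Ch-\E_\Pi h|\le4L\sum_{i=1}^m\big[(m-1)(m-2)+(m-i)+3(i-1)\big]=4m^2(m-1)L.
\end{equation*}
It remains to substitute $L=\rho/12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $g(v):=\max_u(-a(u,v))$. Then $g\ge0$ and $g(0)=g(1)=0$. Also, $g$ is $1$-Lipschitz, because each $a(u,\cdot)$ is. For a natural number $N$, define a function on $[-1,N+1]\times[0,1]$ by
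\begin{equation*}
A(x,v):=\begin{cases}
(x+1)\,g(v)&\text{if }-1\le x\le0,\\
a(x-\lfloor x\rfloor,v)+g(v)&\text{if }0\le x\le N,\\
(N+1-x)\,g(v)&\text{if }N\le x\le N+1.
\end{cases}
\end{equation*}
It is continuous and nonnegative, and it vanishes on the boundary. Its mixed increment over any rectangle is at least minus the area of the rectangle. Indeed, this holds within each strip $i\le x\le i+1$, and increments add. Consequently
\begin{equation*}
\widetilde C(u,v):=uv+\frac1{N+2}\,A\big((N+2)u-1,v\big)
\end{equation*}
belongs to $\PP$. Using \eqref{eq:Q}, together with $\int_0^1gg'=0$ and $\int_0^1\partial_ua\dd u=0$, we get
\begin{equation*}
(N+2)^2Q(\widetilde C)=NQ(C),\qquad(N+2)^2L(\widetilde C)=NL(C)+(N+1)\int_0^1g.
\end{equation*}
Apply Theorem~\ref{th:ineq} to $\widetilde C$ and let $N\to\infty$. This gives $Q(C)-2L(C)\le2\int_0^1g$. Multiplying by $12$ yields the result.
\end{proof}

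\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Condition \eqref{eq:tail} implies $a\ge0$. Let $\delta:=\max a=a(u_0,v_0)>0$. Applying \eqref{eq:tail} in each variable, we have
\begin{equation*}
a(u,v)\ge\delta\,\min\Big(\frac u{u_0},\frac{1-u}{1-u_0}\Big)\min\Big(\frac v{v_0},\frac{1-v}{1-v_0}\Big).
\end{equation*}
So $L\ge\delta/4$, that is, $\delta\le\rho/3$.

Next, \eqref{eq:tail} gives $-a/(1-u)\le\partial_ua\le a/u$ almost everywhere. Also, $|\partial_ua|\le1$ for any copula. The same bounds hold in the variable $v$. By \eqref{eq:Q},
\begin{equation*}
|Q|\le\Big(\int_0^1\min\Big(1,\frac\delta{\min(u,1-u)}\Big)\dd u\Big)^2=4\delta^2\ln^2\frac e{2\delta}.
\end{equation*}
The last expression is increasing in $\delta\in(0,\frac12]$, so we may replace $\delta$ by $\rho/3$. Since $3\tau-2\rho=12Q$, the stated inequality follows. It shows that $\tau/\rho\to2/3$ as $\rho\to0$, and hence that $\are_{T,S}=1$.
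\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stripes}]
The function $a_\theta:=C_\theta-\Pi$ is smooth and nonnegative, and it vanishes on the boundary of the square. With $\phi'$ and $\phi''$ evaluated at $(u-\varepsilon v)/\theta$, we have, uniformly in $u$ and $v$,
\begin{align*}
\partial_ua_\theta&=\theta\,\chi(u)\chi(v)\,\phi'+O(\theta^2),\\
\partial_va_\theta&=-\varepsilon\theta\,\chi(u)\chi(v)\,\phi'+O(\theta^2),\\
\partial_u\partial_vC_\theta&=1-\varepsilon\,\chi(u)\chi(v)\,\phi''+O(\theta).
\end{align*}
Since $0\le\chi\le1$ and $\max(\varepsilon\phi'')<1$, the last expression is bounded away from $0$ and $\infty$ for small $\theta$. Hence $C_\theta\in\PP$ for such $\theta$.

If $\zeta$ is a continuous function of period $1$, then $\zeta((u-\varepsilon v)/\theta)$ converges weakly in $L^2([0,1]^2)$ to the constant $\int_0^1\zeta$ as $\theta\downarrow0$. By \eqref{eq:LQ} and \eqref{eq:Q}, it follows that
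\begin{equation*}
\frac{L(C_\theta)}{\theta^2}\to\Big(\int_0^1\chi\Big)^2\int_0^1\phi>0,\qquad
\frac{Q(C_\theta)}{\theta^2}\to\varepsilon\Big(\int_0^1\chi^2\Big)^2\int_0^1(\phi')^2.
\end{equation*}
So we have a PQD model, and \eqref{eq:kappa} holds.

To find the possible values of $\kappa$, let
\begin{equation*}
\phi_1(x):=\tfrac12\operatorname{dist}(x,\mathbb Z)^2,\qquad\phi_{-1}:=\tfrac18-\phi_1.
\end{equation*}
Both functions are nonnegative, and $\varepsilon\phi_\varepsilon''\le1$ in the sense of distributions. Also,
\begin{equation*}
\int_0^1\phi_1=\frac1{24},\qquad\int_0^1\phi_{-1}=\frac1{12},\qquad\int_0^1(\phi_{\pm1}')^2=\frac1{12}.
\end{equation*}
Let $\phi$ be $\gamma$ times the convolution of $\phi_\varepsilon$ with a smooth compactly supported probability density, where $0<\gamma<1$. Then $\phi\ge0$ and $\varepsilon\phi''\le\gamma<1$. Let the support of the density shrink to $0$, let $\chi$ tend to $1$ on $(0,1)$, and let $\gamma\to1$. Then $\kappa\to2$ if $\varepsilon=1$, and $\kappa\to-1$ if $\varepsilon=-1$. Since $\kappa$ is proportional to $\gamma$, all nonzero values in $(-1,2)$ occur. The value $0$ is given by a positive constant $\phi$.
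\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ordered}]
The measure $C_\theta$ is obtained from $\Pi$ by replacing the uniform mass on each square $[x_j,x_{j+1}]^2$ by a rescaled copy of the copula $(1-\omega_j(\theta))\Pi+\omega_j(\theta)D_j$. So it is an absolutely continuous copula.

Since $b_j\ge0$ and $\omega_j$ is nondecreasing, $C_\theta$ is in $\PP$ and is nondecreasing in $\theta$. It differs from $\Pi$ for $\theta>0$. Each $\omega_j$ is continuous and vanishes near $0$, and $0\le b_j\le\ell_j^2$. Hence $C_\theta$ is continuous in $\theta\in[0,1]$.

The squares have disjoint interiors, and $\ell_j^4L(D_j)=c^4j^{-9}$. By \eqref{eq:LQ} and \eqref{eq:Q},
\begin{equation*}
L(C_\theta)=c^4\sum_j\omega_j(\theta)\,j^{-9},\qquad
Q(C_\theta)=c^4\sum_j\omega_j(\theta)^2\,\kappa_j\,j^{-9}.
\end{equation*}
Let $N:=\lfloor1/\theta\rfloor$. Then $\omega_j(\theta)=0$ for $j<N$ and $\omega_j(\theta)=1$ for $j>N$. As $\theta\downarrow0$, the terms with $j=N$ are $O(N^{-9})$, whereas $\sum_{j>N}j^{-9}\sim N^{-8}/8$. Since $\kappa_j\to\kappa$, we conclude that $Q(C_\theta)/L(C_\theta)\to\kappa$. Now use \eqref{eq:r}.
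\end{proof}

\end{document}
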